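\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\step}[1]{\par\medskip\noindent #1.\ }

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries CENTRAL LIMIT THEOREMS\\[6pt]
FOR LINEAR PROGRAMMING SPLINE FRONTIERS\\[8pt]
IN EVERY DIMENSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf Abstract}\\

\noindent Among the splines on a regular grid that lie above a cloud of points, a linear program selects one of least area. We prove that this least area and its weighted versions are asymptotically normal after centering. This holds for any number of inputs, any spline degree $p\ge1$, any sampling density comparable to a nonnegative power of the distance to the frontier, and bandwidths up to the one that balances approximation and stochastic errors. For uniform samples and slightly smaller bandwidths, the limit is a white noise whose variance depends only on the dimension and the degree. For uniform samples under a partially linear frontier, the linear programming estimate of the slope is asymptotically normal without bias correction, and the likelihood ratio has a scaled chi-square limit. The main step shows that the cost of inserting a point is asymptotically a local quantity. It combines duality with a rigidity argument on level sets.

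\section{Introduction}

Frontier estimation is the problem of recovering a set
\begin{equation}\label{defS}
S\triangleq\{(x,y):\ x\in[0,1]^d,\ 0\le y\le f(x)\}
\end{equation}
from random points $(X_i,Y_i)$, $i=1,\dots,N$, drawn inside it. In production analysis, $X_i$ lists the $d$ inputs of a firm, $Y_i$ is its output, and $f$ is the largest attainable output. Since {\sc Aigner} \& {\sc Chu}~\cite{AC}, a standard approach has been to choose a family of functions and to find its lowest member above the data by linear programming.

\medskip\noindent {\sc Bouchard} {\it et al}~\cite{BGIN} applied this approach to combinations of kernels. They observed that minimizing the area amounts to maximizing the likelihood, and used the dual program to bound the $L_1$ error. The rates were improved by {\sc Girard} {\it et al}~\cite{GIN} and {\sc Nazin} \& {\sc Girard}~\cite{NG}. A spline version was developed by {\sc Daouia} {\it et al}~\cite{DNP}. These works bound the size of the error. Tests and confidence intervals require its distribution, which has been obtained for three other kinds of estimates.

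\medskip\noindent First, for families of fixed dimension, the limit is a functional of a Poisson process and is not Gaussian. See {\sc Smith}~\cite{Smith}, {\sc Knight}~\cite{Knight} and {\sc Chernozhukov} \& {\sc Hong}~\cite{CH}, and {\sc Hall} \& {\sc Van Keilegom}~\cite{HVK} for local fits. Second, some estimates are explicit functions of the maxima in disjoint slices, following {\sc Geffroy}~\cite{Gef}. Central limit theorems for them are given by {\sc Girard} \& {\sc Menneteau}~\cite{GM}. Third, some families contain a pointwise smallest covering function, so that the estimate is a hull. This is the setting of {\sc Reitzner}~\cite{Rei} for convex sets, and of {\sc Rei\ss} \& {\sc Selk}~\cite{RS} and {\sc Last} \& {\sc Molchanov}~\cite{LM} for H\"older frontiers of order at most one.

\medskip\noindent A spline of least area is of none of these kinds. Its dimension grows with $N$ and all its coefficients are coupled. One more observation raises it in some places and lowers it in others, and this change can propagate from cell to cell. We know of no central limit theorem for such an estimate, even when $d=1$.

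\medskip\noindent We prove one for the optimal value of the program, in every dimension. We also show that the non-Gaussian limit of the parametric theory disappears when a nonparametric term is fitted together with a linear one: for uniform samples, the estimated slope becomes Gaussian. The estimates are defined in Section~\ref{secdef} and the results are stated in Section~\ref{secmain}. Section~\ref{secproofs} contains the proofs, with two auxiliary lemmas left to the Appendix.

\section{Boundary estimates}\label{secdef}

\subsection{The linear programming problems}

Let $K$ be a compactly supported kernel on $\R^d$ and let $h=1/m$, with $m$ an integer. Denote by $V_h$ the space of functions
$$
f_\alpha(x)=\sum_k\alpha_kK(x/h-k),\qquad x\in[0,1]^d,
$$
where $k\in\Z^d$ runs over the terms that do not vanish identically. For a positive weight $\psi$, put
\begin{equation}\label{LP}
J_N(\psi)\triangleq\min\Big\{\int\psi f_\alpha:\ f_\alpha(X_i)\ge Y_i\ \mbox{ for } i=1,\dots,N,\quad\alpha\ge0\Big\}.
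\end{equation}
This is an estimate of $\int\psi f$. The frontier estimate $\widehat f_N$ is any solution for $\psi=1$. Its area $J_N\triangleq J_N(1)$ estimates $C_f\triangleq\int f$. For a uniform sample, the maximized likelihood is $J_N^{-N}$.

\medskip\noindent We also consider frontiers $f(x)+\theta^Tu$ with additional inputs $u\in\R^q$. Let $\mu$ be a probability measure on $\R^q$ with bounded support, mean zero and invertible covariance matrix $\Sigma$. In the {\em partially linear model}, the independent observations $(X_i,U_i,Y_i)$ have constant density with respect to $dx\,\mu(du)\,dy$ on
\begin{equation}\label{plm}
\{(x,u,y):\ x\in[0,1]^d,\ 0\le y\le f(x)+\theta^Tu\},
\end{equation}
and $f(x)+\theta^Tu$ is bounded away from zero on the support. Since $\mu$ is centered, the measure of this set is $C_f$. Let $J_N[\vartheta]$ be the least area computed from the pairs $(X_i,Y_i-\vartheta^TU_i)$, and let $\widehat\theta_N$ be any minimizer of $J_N[\cdot]$. It is found by a single linear program in $(\alpha,\vartheta)$.

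\subsection{Comparison with other methods}

In~\cite{BGIN} the kernels are centered at the observations, whereas in (\ref{LP}) they are centered on a grid. With the B-spline kernel used below, $\widehat f_N$ is the unconstrained spline envelope of~\cite{DNP}, extended to $d$ inputs. Our proofs use the fact that $V_h$ is a linear space with a stable local basis. They do not cover kernels centered at the observations.

\medskip\noindent Central limit theorems in stochastic geometry usually rest on stabilization, which means that the cost of inserting a point depends essentially on nearby points ({\sc Penrose} \& {\sc Yukich}~\cite{PY}). It is known that a comparison of this cost in boxes of two sizes is enough: see {\sc Chatterjee} \& {\sc Sen}~\cite{CS}, {\sc Lachi\`eze-Rey} {\it et al}~\cite{LPY} and {\sc Trinh}~\cite{Trinh}, whose block approximation we follow. Our task is to establish this comparison for (\ref{LP}).

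\medskip\noindent Duality shows that the global solution nearly touches the support vectors of the program restricted to a block. We deduce that the global and block insertion costs have nearly the same level sets. This step resembles the recovery of indifference curves from observed choices in consumer theory ({\sc Samuelson}~\cite{Sam}, {\sc Mas-Colell}~\cite{MC}). Sliding inserted points along these level sets merges any finite number of them into one. Translation by a single kernel then shows that the two costs agree.

\section{Main results}\label{secmain}

The assumptions on the frontier and on the sample are:
\begin{itemize}
\item[A1.] $f$ is continuous and positive on $[0,1]^d$.
\item[A2.] The pairs $(X_i,Y_i)$ are independent, with a density $\phi$ on $S$ such that
$$c_\phi(f(x)-y)^a\le\phi(x,y)\le C_\phi(f(x)-y)^a$$
for some $a\ge0$ and $0<c_\phi\le C_\phi<\infty$.
\end{itemize}
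No regularity of $\phi$ is required. A uniform sample has $a=0$. The stochastic and approximation errors are measured by
$$
\eps_N\triangleq\Big(\frac{C_f}{Nh^d}\Big)^{1/(1+a)},\qquad e_N\triangleq\min_{g\in V_h}\|f-g\|_\infty .
$$
The assumptions on the kernel and on the bandwidth are:
\begin{itemize}
\item[B1.] $K$ is the tensor product B-spline of degree $p\ge1$ with integer knots and support $[0,p+1]^d$.
\item[B2.] $h\to0$ and $Nh^d/\log N\to\infty$.
\item[B3.] $e_N=O(\eps_N)$.
\end{itemize}
If $f$ is H\"older of order $\beta\le p+1$, then $e_N=O(h^\beta)$, see~\cite{Sch}. In that case B2 and B3 allow
\begin{equation}\label{opth}
h\asymp N^{-1/((1+a)\beta+d)},\qquad\eps_N\asymp N^{-\beta/((1+a)\beta+d)},
\end{equation}
which are the bandwidth and the rate of the minimax theory~\cite{KT,HPT}.

\begin{Theo}\label{Th1}
Let $d\ge1$, let assumptions A and B hold, and let $\psi$ be positive and Lipschitz on $[0,1]^d$. Then $\|\widehat f_N-f\|_1=O_P(\eps_N)$. Moreover, there are bounded non random sequences $b_N(\psi)$ and $\sigma_N(\psi)$, with $\liminf\sigma_N(\psi)>0$, such that
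\begin{equation}\label{xi}
\xi_N(\psi)\triangleq\frac{J_N(\psi)-\int\psi f+\eps_Nb_N(\psi)}{\eps_Nh^{d/2}}
\quad\mbox{satisfies}\quad\frac{\xi_N(\psi)}{\sigma_N(\psi)}\tod{\mathcal N}(0,1).
\end{equation}
When $d=1$, replacing $J_N(\psi)$ by $\int\psi\widehat f_N$ changes $\xi_N(\psi)$ by $o_P(1)$.
\end{Theo}

\noindent In general $b_N$ and $\sigma_N$ depend on $f$ and $\phi$. For uniform samples, a smaller bandwidth removes this dependence. Let $Z^0_m(\psi)$ be the maximum of $\int_{[0,m]^d}\psi(x/m)g(x)\,dx$ over the splines $g=\sum\alpha_kK(\cdot-k)$, with real coefficients, that pass below all the points of a unit Poisson process on $[0,m]^d\times(0,\infty)$. The number $b^0_m(\psi)\triangleq m^{-d}EZ_m^0(\psi)$ involves nothing unknown and can be simulated.

\begin{Theo}\label{Th2}
Let the sample be uniform on $S$, let A1 and B hold, and let $e_N=o(\eps_N)$. There is a constant $\sigma>0$, depending only on $d$ and $p$, such that for all positive Lipschitz $\psi_1,\dots,\psi_l$ the vector $(\xi_N(\psi_j))_{j\le l}$ converges in distribution to a centered Gaussian vector with covariances $\sigma^2\int\psi_i\psi_j$. Moreover,
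\begin{equation}\label{bias}
b_N(\psi)=b_m^0(\psi)+O(e_N/\eps_N).
\end{equation}
\end{Theo}

\begin{Coro}\label{Cor1}
Let the sample be uniform on $S$ and let A1, B1 and B2 hold.

\noindent(i) If $Nh^{d/2}e_N\to0$, then $\widehat C_N\triangleq J_N/(1-b_m^0(1)/(Nh^d))$ satisfies
$$Nh^{d/2}\big(\widehat C_N/C_f-1\big)\tod{\mathcal N}(0,\sigma^2).$$

\noindent(ii) Let $f$ belong to a given linear space of polynomials of degree at most $p$ in each variable, and let $J_N^{\rm pol}$ be the least area of a covering function in that space. Then
$$h^{d/2}\Big(N\big(1-J_N/J_N^{\rm pol}\big)-b_m^0(1)h^{-d}\Big)\tod{\mathcal N}(0,\sigma^2).$$
\end{Coro}

\noindent Part (i) gives confidence intervals for the volume of $S$. For H\"older frontiers its bandwidth conditions can be met when $d/2<\beta\le p+1$. Part (ii) calibrates the likelihood ratio test of a parametric frontier against the spline alternative. It is a frontier counterpart of the Wilks phenomenon of {\sc Fan} {\it et al}~\cite{FZZ}.

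\medskip\noindent The estimated slope needs no centering, even at the bandwidth (\ref{opth}).

\begin{Theo}\label{Th3}
In the partially linear model (\ref{plm}), let $d\ge1$ and let A1 and B hold with $a=0$. There are non random sequences $\kappa_N$ and $\nu_N$, bounded away from zero and infinity, such that
\begin{equation}\label{slope}
\frac{\kappa_N}{\sqrt{\nu_N}}\,\frac{Nh^{d/2}}{C_f}\,(\widehat\theta_N-\theta)\tod{\mathcal N}(0,\Sigma^{-1}),
\qquad
\frac{\kappa_N}{\nu_N}\,2N\log\frac{J_N[\theta]}{J_N[\widehat\theta_N]}\tod\chi^2_q .
\end{equation}
If $e_N=o(\eps_N)$, both sequences converge to constants depending only on $d$ and $p$.
\end{Theo}

\begin{Coro}
If, in addition, $f$ is H\"older of order $\beta\le p+1$ and $h\asymp N^{-1/(\beta+d)}$, then $\widehat\theta_N$ is asymptotically normal around $\theta$ at the rate $N^{-(\beta+d/2)/(\beta+d)}$.
\end{Coro}

\noindent{\bf Remark.} The proofs use compactness and give no speed of convergence to the normal law. For $d\ge2$ and nonconstant $\psi$, the limit theorems concern $J_N(\psi)$, and we make no claim about $\int\psi\widehat f_N$.

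\section{Proofs}\label{secproofs}

We rescale the problem so that the grid has unit mesh and the vertical coordinate is the depth below the frontier. Subsections~\ref{sslocal} and~\ref{ssrigid} are deterministic. Throughout, $R\ge1$ is fixed, and $c,C$ denote positive constants depending only on $d,p,a,R$, unless otherwise indicated.

\subsection{Local bounds for the rescaled program}\label{sslocal}

A {\em box} is a product of closed intervals with integer endpoints, and a {\em cell} is a box with unit sides. Put $K_k=K(\cdot-k)$, and let $V(\Lambda)$ be the span of the restrictions of the $K_k$ to a box $\Lambda$. The $K_k$ are nonnegative and Lipschitz, have integral one, and sum to one. Those which do not vanish on a cell $Q$ form a basis of the polynomials of degree at most $p$ in each variable on $Q$, see~\cite{Sch}. Write $\|g\|_Q=\sup_Q|g|$. By equivalence of norms, every spline $g=\sum\alpha_kK_k$ satisfies
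\begin{equation}\label{norms}
\mathrm{Lip}(g|_Q)+\max_{k:\,K_k|_Q\ne0}|\alpha_k|\le C\|g\|_Q,\qquad\|g\|_Q\le C\int_Q|g|.
\end{equation}
For a box $B$, let $v_B$ be the sum of the $K_k$ that do not vanish identically on $B$. Thus $0\le v_B\le1$, and $v_B=1$ on $B$.

\medskip\noindent A {\em configuration} $\omega$ is a set of points $z=(x,t)\in\Lambda\times\R$, of which finitely many have {\em depth} $t$ below any given number. A function $g\in V(\Lambda)$ is {\em feasible} if $g(x)\le t$ for all $(x,t)\in\omega$. Given a measurable weight $w$ with $R^{-1}\le w\le R$, put
\begin{equation}\label{Z}
Z_\Lambda(\omega)\triangleq\sup\Big\{\int_\Lambda wg:\ g\mbox{ feasible}\Big\}.
\end{equation}
For a spline $v$, let $\omega+v=\{(x,t+v(x)):(x,t)\in\omega\}$. Clearly
\begin{equation}\label{equiv}
Z_\Lambda(\omega+v)=Z_\Lambda(\omega)+\int_\Lambda wv .
\end{equation}
Divide each cell $Q$ into $n_0^d$ equal cubes. Let $H_Q$ be the least $H\ge1$ such that no point over $Q$ has depth less than $-H$, and each of these cubes carries a point of depth at most $H$. All our configurations have finite $H_Q$. Put
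$$
H^*(x)\triangleq\sum_{Q\subset\Lambda}e^{-\gamma\,\mathrm{dist}(x,Q)}H_Q,\qquad H^*_B\triangleq\max_BH^*.
$$
The constants $n_0$ and $\gamma\in(0,1]$ are chosen in the next proof. Note that $H^*$ changes by a bounded factor over a bounded distance.

\begin{lemma}\label{Lm1}
The maximizers in (\ref{Z}) form a nonempty compact set. Every feasible $g$ satisfies
$$
|g(x)|\le C\Big(H^*(x)+Z_\Lambda(\omega)-\int_\Lambda wg\Big),\qquad x\in\Lambda .
$$
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{Lm1}.}
\step{1} By feasibility and (\ref{norms}), $\sup_Qg\le H_Q+C\|g\|_Q/n_0$. Since $g=2g_+-|g|$, a large enough $n_0$ gives
\begin{equation}\label{coer}
\int_Qwg\le CH_Q-c\|g\|_Q .
\end{equation}
The constant $-\max H_Q$ is feasible, so the first assertion follows.

\step{2} Fix $x$. Put $\chi_Q=e^{-\gamma\,\mathrm{dist}(x,Q)}$ and $g^\chi=\sum_ke^{-\gamma|k-x|}\alpha_kK_k$. By (\ref{norms}), $|g^\chi-\chi_Qg|\le C_1\gamma\chi_Q\|g\|_Q$ on $Q$, with $C_1$ independent of $\gamma$. At a point $(y,t)\in\omega$ over $Q$ we have $(1-\chi_Q)g(y)\le t+\chi_QH_Q$. Hence
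$$
g-g^\chi-\sum_Q\chi_Q\big(H_Q+C_1\gamma\|g\|_Q\big)v_Q
$$
is feasible. Comparing its integral with $Z_\Lambda(\omega)$ and using (\ref{coer}), we get
$$
Z_\Lambda(\omega)-\int_\Lambda wg\ \ge\ \sum_Q\chi_Q\big((c-C\gamma)\|g\|_Q-CH_Q\big),
$$
with constants independent of $\gamma$. Choose $\gamma$ small, and note that $\chi_Q=1$ if $x\in Q$.\CQFD

\noindent Let $g_\omega$ be the maximizer with the lexicographically smallest coefficient vector, so that $g_{\omega+v}=g_\omega+v$. Deleting the points deeper than $C\max H^*$ leaves the $H_Q$ unchanged, and hence, by Lemma~\ref{Lm1}, the maximizers too. So (\ref{Z}) is a finite linear program. Duality provides multipliers $\lambda_i\ge0$ at the points $(x_i,t_i)$ of $\omega$ such that
\begin{equation}\label{dual}
\sum_i\lambda_ig(x_i)=\int_\Lambda wg\quad\mbox{for all }g\in V(\Lambda),\qquad\sum_i\lambda_it_i=Z_\Lambda(\omega).
\end{equation}
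Taking $g=v_Q$ shows that their sum over any cell is at most $C$.

\medskip\noindent The {\em insertion cost} of a finite set of points $\zeta$ is
$$
\Phi(\zeta)=\Phi(\zeta;\omega)\triangleq Z_\Lambda(\omega)-Z_\Lambda(\omega\cup\zeta)\ge0 .
$$
It increases with $\zeta$. It is convex and nonincreasing in each depth, because (\ref{Z}) is concave and nondecreasing in the depths. For a single point we write $\Phi(x,t)$, and we let $\lambda(x,t)=\lambda(x,t;\omega)$ be minus its right derivative in $t$.

\begin{lemma}\label{Lm2}
Let $B\subset\Lambda$ be a box with sides at most $p+1$, let $M\ge0$, and let $\zeta,\zeta'$ be finite subsets of $B\times[-M,\infty)$. Let $g$ be any maximizer for $\omega\cup\zeta$. Then:

\noindent(i) $\Phi(\zeta')\le\Phi(\zeta)+C\max_{(x,t)\in\zeta'}(g(x)-t)_+$.

\noindent(ii) $\Phi(\zeta)\le C(H_B^*+M)$, and $|g|\le C(H^*_B+M)$ on the support of $v_B$. Adding points deeper than this bound over that support changes neither the value nor the maximizers.

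\noindent(iii) On the nonempty finite subsets of $B\times[-M,\infty)$, $\Phi$ is Lipschitz for the Hausdorff distance, with constant $C(H_B^*+M)$.

\noindent(iv) $0\le\lambda\le C$, \ $\Phi(x,t)\ge-ct-H^*(x)$, and $\Phi(x,t)=0$ for $t\ge CH^*(x)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{Lm2}.} If $y$ denotes the maximum in (i), then $g-yv_B$ is feasible for $\omega\cup\zeta'$, which proves (i). Apply (i) starting from the empty set, together with Lemma~\ref{Lm1}, to bound $\Phi(\zeta)$. Since $g$ is feasible for $\omega$, Lemma~\ref{Lm1} also gives
$$|g(x)|\le C(H^*(x)+\Phi(\zeta)).$$
This proves (ii) and the lower bound on $\Phi$ in (iv). The other assertions follow from (i), (ii) and (\ref{norms}).\CQFD

\subsection{Rigidity of the insertion cost}\label{ssrigid}

Let $B$ be the support of one $K_k$, and let $B\subset\tilde\Lambda\subset\Lambda$ be boxes. A tilde marks quantities computed from the program on $\tilde\Lambda$, with the points of $\omega$ over $\tilde\Lambda$. They obey Lemmas~\ref{Lm1} and~\ref{Lm2} with the same $H^*$. For $\zeta=(z_1,\dots,z_l)\in(B\times\R)^l$, with $z_l=(x_l,t_l)$, put
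$$
\Gamma(\zeta;\omega)\triangleq\min\Big\{1,\ \tilde\lambda\big(z_l;\omega\cup\{z_1,\dots,z_{l-1}\}\big)\,\big(t_l-g_{\omega\cup\zeta}(x_l)\big)\Big\}.
$$
The product pairs a multiplier of the small program with a slack of the large one. Let $\mathcal E_{B,l,M}$ be the mean of $\Gamma(\cdot\,;\omega)$ over $(B\times[-M,M])^l$, and put
$$
\mathcal E_B\triangleq\sum_{l,M\ge1}2^{-l-M}\mathcal E_{B,l,M},\qquad
\Delta(x)\triangleq\sup_{t\ge-R}|\Phi(x,t)-\tilde\Phi(x,t)| .
$$

\begin{lemma}\label{Lm3}
For all $H,\delta_1>0$ there is $\delta_2>0$, independent of $\Lambda,\tilde\Lambda,B,w$ and $\omega$, such that $H^*_B\le H$ and $\mathcal E_B\le\delta_2$ imply $\sup_B\Delta\le\delta_1$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{Lm3}.}
\step{1} Suppose not. After a translation, $B$ is the support of $K$, and there is a sequence $(\Lambda_n,\tilde\Lambda_n,w_n,\omega_n)$ along which $H_B^*\le H$, $\mathcal E_B\to0$ and $\sup_B\Delta>\delta_1$. The nonempty finite subsets of $B\times[-M,M]$ form a totally bounded space for the Hausdorff distance. By Lemma~\ref{Lm2} and the Arzel\`a--Ascoli theorem, we may assume that $\Phi_n$ and $\tilde\Phi_n$ converge uniformly on this space, for every $M$.

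For the rest of this proof, $\Phi$ and $\tilde\Phi$ denote the limits. They inherit monotonicity, convexity in each depth, and the bounds of Lemma~\ref{Lm2}. We show that $\Phi=\tilde\Phi$. This is a contradiction, since all one-point costs vanish for $t\ge CH$.

\step{2} Fix a finite set $\zeta_0\subset B\times\R$, possibly empty. Put $\varphi(z)=\Phi(\zeta_0\cup\{z\})$ and $\tilde\varphi(z)=\tilde\Phi(\zeta_0\cup\{z\})$. These functions are locally Lipschitz. We claim that
\begin{equation}\label{parallel}
\nabla\varphi\mbox{ and }\nabla\tilde\varphi\mbox{ are linearly dependent almost everywhere.}
\end{equation}
Let both be differentiable at $z=(x,t)$, with $x$ interior to a cell. If the gradients are independent, there is a direction $e=(e_x,e_t)$ such that
\begin{equation}\label{dir}
\partial_e\varphi(z)<0<\partial_e\tilde\varphi(z).
\end{equation}
Take $s>0$ small enough that $\tilde\varphi(z+se)>\tilde\varphi(z)$. The functions $\Gamma(\cdot\,;\omega_n)$ tend to zero locally in measure. So there are tuples $\zeta^n\to(\zeta_0,z,z+se)$ with $\Gamma(\zeta^n;\omega_n)\to0$.

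Removing the last point of $\zeta^n$ reduces $\tilde\Phi_n$ by at least $\tilde\varphi(z+se)-\tilde\varphi(z)+o(1)$. By Lemma~\ref{Lm2}(ii), increasing its depth by a bounded amount has the same effect. By convexity, the multiplier in $\Gamma(\zeta^n;\omega_n)$ therefore stays away from zero, and the slack tends to zero.

The maximizers $g_{\omega_n\cup\zeta^n}$ are bounded in $V(B)$, uniformly in $n$ and $s$. Let $g_s$ be a limit point. It satisfies the constraints of $\zeta_0$, and
$$
g_s(x)\le t,\qquad g_s(x+se_x)=t+se_t .
$$
Moreover, by Lemma~\ref{Lm2}(i), for every finite $\zeta'\subset B\times\R$,
\begin{equation}\label{reveal}
\Phi(\zeta')\le\Phi(\zeta_0\cup\{z,z+se\})+C\max_{(x',t')\in\zeta'}(g_s(x')-t')_+ .
\end{equation}
Let $g$ be a limit point of $g_s$ as $s\to0$. Near $x$ these functions are polynomials of bounded degree, so
$$
g(x)=t,\qquad\nabla g(x)\cdot e_x\ge e_t .
$$
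Taking $\zeta'=\zeta_0\cup\{(y,g(y))\}$ in (\ref{reveal}) gives, in the limit, $\varphi(y,g(y))\le\varphi(x,g(x))$ for all $y\in B$. Hence $\nabla_x\varphi(z)=-\partial_t\varphi(z)\nabla g(x)$. Since $\partial_t\varphi\le0$,
$$
\partial_e\varphi(z)=-\partial_t\varphi(z)\,\big(\nabla g(x)\cdot e_x-e_t\big)\ge0 .
$$
This contradicts (\ref{dir}) and proves (\ref{parallel}).

\step{3} Put $\Psi=\Phi+\tilde\Phi$, $\Psi_0=\Psi(\zeta_0)$ and $\chi=\varphi+\tilde\varphi$. For each $x\in B$, the function $\chi(x,\cdot)$ is convex and nonincreasing. It equals $\Psi_0$ beyond a depth that does not depend on $x$, and it tends to infinity as $t\to-\infty$ by Lemma~\ref{Lm2}(iv). Its slope is thus locally bounded away from zero on $\{\chi>\Psi_0\}$. So $(x,t)\mapsto(x,\chi(x,t))$ is a locally bi-Lipschitz map from that set onto $B\times(\Psi_0,\infty)$.

In the new coordinates, $\varphi$ is locally Lipschitz, and its gradient in $x$ is
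$$
\nabla_x\varphi-\frac{\partial_t\varphi}{\partial_t\chi}\,\nabla_x\chi=0\qquad\mbox{almost everywhere},
$$
by (\ref{parallel}). Since $B$ is convex, $\varphi$ is a function of $\chi$ alone. In other words, a point $z$ with $\chi(z)>\Psi_0$ can be moved to any abscissa in $B$, with a suitable new depth, without changing $\varphi(z)$ or $\tilde\varphi(z)$.

For $\zeta_0=\emptyset$ we obtain a function $F$ on $[0,\infty)$, with $F(0)=0$, such that $\Phi(\{z\})=F(\Psi(\{z\}))$. It is 1-Lipschitz, because $\varphi$ and $\tilde\varphi$ are both nonincreasing in $t$.

\step{4} We prove by induction on the number of points that
\begin{equation}\label{FF}
\Phi(\zeta)=F(\Psi(\zeta))\qquad\mbox{for every finite }\zeta\subset B\times\R .
\end{equation}
Write $\zeta=\zeta_0\cup\{z\}$ and pick $(x_1,t_1)\in\zeta_0$. If $\Psi(\zeta)=\Psi(\zeta_0)$, then $z$ can be dropped without changing either cost. Otherwise, use Step~3 to move $z$ to a point $(x_1,t')$. Necessarily $t'<t_1$, since the moved point still increases $\Psi$. The constraint $(x_1,t_1)$ is now redundant and can be dropped. In both cases the two costs are those of a smaller set.

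\step{5} Fix $y>0$ and put $s_n=y/\int w_nK\le Ry$. Let $\zeta_n$ consist of the points $(x,t-s_nK(x))$ with $(x,t)\in\omega_n$, $x\in B$ and $t\le M$. Their depths are at least $-H-Ry$. By Lemma~\ref{Lm2}(ii), we can fix $M$ so large that the points omitted by the condition $t\le M$ have no effect. Then $\omega_n\cup\zeta_n$ and $\omega_n-s_nK$ give the same value, on $\Lambda_n$ and on $\tilde\Lambda_n$. By (\ref{equiv}),
$$\Phi_n(\zeta_n)=\tilde\Phi_n(\zeta_n)=y .$$
Uniform convergence, (\ref{FF}) and the continuity of $F$ give $F(2y)=y$. Hence $\Phi=\tilde\Phi$.\CQFD

\subsection{Approximation by independent blocks}

Let $\Lambda=[0,m]^d$ and $D=m^d$. Let $\eta$ be a Poisson process on $\Lambda\times\R$ whose intensity $\rho$ satisfies
\begin{equation}\label{adm}
\begin{array}{ll}
\rho(x,t)=0&\mbox{for }t<-R,\\[2pt]
R^{-1}t^a\le\rho(x,t)\le Rt^a&\mbox{for }t\ge R,\\[2pt]
\rho(x,t')\le R\rho(x,t)&\mbox{for }t'\le t.
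\end{array}
\end{equation}
Then $P(H_Q>y)\le C\exp(-cy^{1+a})$. So each moment of $H^*(x)$ is bounded, uniformly in $x$, $m$ and $\rho$.

\medskip\noindent We use two standard facts~\cite{LP}. The Mecke formula states that the sum of $G(\zeta;\eta\setminus\zeta)$ over all $l$-tuples $\zeta$ of distinct points of $\eta$ has expectation $\int EG(\zeta;\eta)\prod\rho(z_j)\,d\zeta$. The Poincar\'e inequality states that
$$\Var G(\eta)\le\int E\big(G(\eta\cup\{z\})-G(\eta)\big)^2\rho(z)\,dz$$
for square integrable $G$. A convex function has at most countably many kinks. So, by the Mecke formula, the multipliers in (\ref{dual}) are almost surely unique, and $\lambda_i=\lambda(z_i;\eta\setminus\{z_i\})$.

\medskip\noindent For an integer $L\le m$, cut $[0,m]$ into intervals of length $L$, the last one having length between $L$ and $2L$. This divides $\Lambda$ into blocks $\Lambda_j$. Put
$$Z=Z_\Lambda(\eta),\qquad\tilde Z=\sum_jZ_{\Lambda_j}(\eta).$$
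The quantities $\tilde\Phi(x,t)$, $\tilde\lambda(x,t)$ and $\Delta(x)$ now refer to the block containing $x$.

\begin{lemma}\label{Lm4}
There is a function $\delta(L)\to0$ as $L\to\infty$, depending only on $d,p,a,R$, such that each of the following quantities is at most $\delta(L)D$:
\begin{gather}
\int_\Lambda E\Delta(x)\,dx,\qquad\Var(Z-\tilde Z),\label{loc1}\\
\int_\Lambda\int_{-R}^\infty E\big(\lambda(x,t)-\tilde\lambda(x,t)\big)^2dt\,dx,\qquad
\int_\Lambda\sup_{|t|\le R}E\big|\lambda(x,t)-\tilde\lambda(x,t)\big|\,dx.\label{loc2}
\end{gather}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{Lm4}.}
\step{1} Glue the block solutions as follows. Keep the coefficient of $K_k$ if $K_k$ is nonzero on only one block, and set it to zero otherwise. The resulting spline differs from the block solutions on at most $CD/L$ cells. On such a cell $Q$, both the difference and the violation of the constraints are at most $CH^*_Q$, by Lemma~\ref{Lm1} and (\ref{norms}). Subtracting $CH_Q^*v_Q$ for each of these cells restores feasibility. Hence $E(\tilde Z-Z)\le CD/L$.

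On the other hand, applying (\ref{dual}) to $g_\eta$ in each block gives
$$
\sum_i\tilde\lambda_i\big(t_i-g_\eta(x_i)\big)=\tilde Z-Z ,
$$
and every term is nonnegative. Call {\em window} the support of a $K_k$ which is contained in one block. Let $G_B$ be the part of this sum with $x_i$ in the window $B$. Windows have bounded overlap, so
\begin{equation}\label{gap}
\sum_BEG_B\le CD/L .
\end{equation}

\step{2} Fix $l$ and $M$. The points in $\mathcal E_{B,l,M}$ may lie where $\rho$ vanishes, so we first translate them. Put $v=(M+R)v_B$, which maps $B\times[-M,M]$ onto $\Omega=B\times[R,2M+R]$. By (\ref{equiv}), $\Gamma(\zeta;\eta)=\Gamma(\zeta+v;\eta+v)$. Lemma~\ref{Lm5} of the Appendix and the Cauchy--Schwarz inequality give, for any $\pi>0$,
$$
E\Gamma(\zeta;\eta)\le\pi+C_{M,\pi}\big(E\Gamma(\zeta+v;\eta)\big)^{1/2}.
$$
On $\Omega$ we have $\rho\ge R^{-1}$. If $n_\Omega$ is the number of points of $\eta$ in $\Omega$, the Mecke formula yields
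$$
\int_{\Omega^l}E\Gamma(\zeta;\eta)\,d\zeta\le R^lE\big[n_\Omega^l\min(1,G_B)\big]\le C_{l,M}(EG_B)^{1/2}.
$$
Thus $E\mathcal E_{B,l,M}\le\pi+C_{l,M,\pi}(EG_B)^{1/4}$. Since $\pi$ is arbitrary, (\ref{gap}) and Jensen's inequality show that $D^{-1}\sum_BE\mathcal E_B\to0$ as $L\to\infty$, uniformly in $m,w,\rho$.

\step{3} The variables $H_B^*$ are uniformly tight, and for $L>p$ the windows cover $\Lambda$. By Lemma~\ref{Lm3}, $D^{-1}\int_\Lambda P(\Delta(x)>\delta_1)\,dx\to0$ uniformly, for every $\delta_1>0$. Since $\Delta\le CH^*$, the first bound in (\ref{loc1}) follows. By Lemma~\ref{Lm2}(iv),
$$
\int\big(\Phi(x,t)-\tilde\Phi(x,t)\big)^2\rho(x,t)\,dt\le C\Delta(x)^{1/2}H^*(x)^{a+5/2}.
$$
The Poincar\'e and Cauchy--Schwarz inequalities give the second bound.

\step{4} The functions $\lambda$ and $\tilde\lambda$ are monotone in $t$, bounded by $C$, and zero for large $t$. An integration by parts gives
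\begin{equation}\label{ipp}
\int_{-R}^\infty\big(\lambda(x,t)-\tilde\lambda(x,t)\big)^2dt\le C\sup_{t\ge-R}|\Phi(x,t)-\tilde\Phi(x,t)|,
\end{equation}
which proves the first bound in (\ref{loc2}). Finally, let $x\in Q$ and $|t|\le R$, and apply Lemma~\ref{Lm5} with $v=yv_Q$, $0\le y\le1$. As in Step~2,
$$
E|\lambda-\tilde\lambda|(x,t)\le C\pi+C_\pi\big(E(\lambda-\tilde\lambda)^2(x,t+y)\big)^{1/2}.
$$
Averaging over $y$ and using (\ref{ipp}), we bound the left side by $C\pi+C_\pi(E\Delta(x))^{1/2}$. This proves the last bound.\CQFD

\subsection{Proof of Theorem~\ref{Th1}}\label{ssTh1}

\step{1} Choose $f_h\in V_h$ with $\|f-f_h\|_\infty=e_N$, and change variables by
\begin{equation}\label{scale}
x_i=X_i/h,\qquad t_i=\big(f_h(X_i)-Y_i\big)/\eps_N,\qquad f_\alpha=f_h-\eps_Ng(\cdot/h).
\end{equation}
The covering constraints become $g(x_i)\le t_i$, and the weight becomes $w(x)=\psi(hx)$. The frontier lies at depth $r(x)=(f_h-f)(hx)/\eps_N$, which is bounded by B3. By Lemma~\ref{Lm6} of the Appendix, we may drop the sign constraints and replace the sample by a Poisson process $\eta$ satisfying (\ref{adm}), with $R$ independent of $N$. Thus, with probability tending to one,
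\begin{equation}\label{JZ}
J_N(\psi)-\int\psi f=\frac{\eps_N}D\Big(\int_\Lambda wr-Z\Big).
\end{equation}
Lemma~\ref{Lm1} gives $E\int_\Lambda\max|g|\le CD$, the maximum being over all maximizers. This proves the $L_1$ bound. Put
$$
b_N(\psi)=D^{-1}\Big(EZ-\int_\Lambda wr\Big),\qquad\sigma_N^2(\psi)=D^{-1}\Var Z .
$$
Both are bounded, the second by the Poincar\'e inequality and Lemma~\ref{Lm2}. When (\ref{JZ}) holds, $\xi_N(\psi)=-(Z-EZ)/\sqrt D$.

\step{2} We bound the variance from below. Choose at least $cD$ kernels $K_k$ with disjoint supports in $\Lambda$. Apply Lemma~\ref{Lm5} with $v=K_k$ and $\pi=1/2$, and let $\eta'$ and $\mathcal L_k$ be the resulting process and density. The difference $Z_\Lambda(\eta')-Z$ is nonnegative. By (\ref{equiv}), it is at least $R^{-1}$ with probability at least $1/2$. Hence
$$\mathrm{Cov}(Z,\mathcal L_k)=EZ_\Lambda(\eta')-EZ\ge1/(2R).$$
The $\mathcal L_k$ are independent and have bounded variances. The Cauchy--Schwarz inequality for $\mathrm{Cov}(Z,\sum\mathcal L_k)$ gives $\Var Z\ge cD$.

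\step{3} Fix a large $L$. By Step~2 and (\ref{loc1}), $\Var\tilde Z\ge cD$. The terms of $\tilde Z$ are independent, with third absolute moments bounded by a constant depending on $L$. By Lyapunov's theorem, the standardized $\tilde Z$ is asymptotically normal. Its $L_2$ distance to the standardized $Z$ is at most $C\delta(L)^{1/2}$. Letting $N\to\infty$ and then $L\to\infty$ proves (\ref{xi}).

\step{4} Let $g$ and $g'$ be maximizers for the weights $1$ and $w$, and let $\lambda_i$ be the multipliers for the weight $1$. Write $g'-g=\sum\alpha_kK_k$. Extend $\psi$ to a Lipschitz function on $\R^d$ and put $\bar g=\sum w(k)\alpha_kK_k$. By Lemma~\ref{Lm1}, $|\bar g-w(g'-g)|\le C_\psi hH^*$. If $\lambda_i>0$, then $g'(x_i)\le t_i=g(x_i)$. Applying (\ref{dual}) to $\bar g$ gives
$$
0\le\int_\Lambda w(g'-g)\le C_\psi h\sum_QH_Q^*=O_P(hD).
$$
For $d=1$ this is $o_P(\sqrt D)$, which proves the last assertion.\CQFD

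\subsection{Proof of Theorem~\ref{Th2} and Corollary~\ref{Cor1}}\label{ssTh2}

\step{1} Now $\rho=\mathbf 1\{t>r(x)\}$ and $\|r\|_\infty\to0$. Realize $\eta$ and a process $\eta^0$ of intensity $\mathbf 1\{t>0\}$ as restrictions of one unit Poisson process. Let $\bar Z_j$ be the value on $\Lambda_j$ for $\eta^0$ and the weight $1$. Let $w_j$ be the value of $w$ at the center of $\Lambda_j$.

Fix $L$. On a given block, the two processes coincide with probability $1-o(1)$, and $w-w_j\to0$ uniformly. By Lemma~\ref{Lm1}, $Z_{\Lambda_j}(\eta)-w_j\bar Z_j\to0$ in $L_2$, uniformly in $j$. These differences are independent, so (\ref{loc1}) gives
\begin{equation}\label{iid}
\limsup_{N\to\infty}D^{-1}\Var\Big(Z-\sum_jw_j\bar Z_j\Big)\le\delta(L).
\end{equation}
Apart from a vanishing fraction, the $\bar Z_j$ are independent copies of $Z_L^0(1)$. Put $\bar\sigma_L^2=L^{-d}\Var Z_L^0(1)$. For the weights $\psi_1,\dots,\psi_l$, the sums $D^{-1/2}\sum_jw_j(\bar Z_j-E\bar Z_j)$ are then jointly asymptotically Gaussian, with covariances $\bar\sigma_L^2\int\psi_i\psi_{i'}$.

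With $r=0$ and $\psi=1$, (\ref{iid}) gives $\limsup_m|\bar\sigma_m-\bar\sigma_L|\le\delta(L)^{1/2}$. So $\bar\sigma_L$ has a limit $\sigma$, which is positive by Step~2 of Subsection~\ref{ssTh1}. Letting $L\to\infty$ in (\ref{iid}) proves the joint convergence.

\step{2} The process $\eta$ lies between the restrictions of the unit Poisson process to $\{t>\|r\|_\infty\}$ and to $\{t>-\|r\|_\infty\}$. By monotonicity and (\ref{equiv}), $|EZ-EZ_m^0(\psi)|\le\|r\|_\infty\int_\Lambda w$. This proves (\ref{bias}).

\step{3} In Corollary~\ref{Cor1} we have $e_N/\eps_N=o(h^{d/2})$, and hence
$$
\frac{J_N}{C_f}=1-\frac{b_m^0(1)}{Nh^d}+\frac{\xi_N(1)+o(1)}{Nh^{d/2}} .
$$
This gives (i). In (ii), $J_N^{\rm pol}$ lies between $C_f$ and the value of (\ref{LP}) for $h=1$ without sign constraints. By Lemmas~\ref{Lm1} and~\ref{Lm6} with $m=1$, $J_N^{\rm pol}/C_f=1+O_P(1/N)$, and (ii) follows.\CQFD

\subsection{Proof of Theorem~\ref{Th3}}

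\step{1} Apply (\ref{scale}) to the pairs $(X_i,Y_i-\theta^TU_i)$, with $w=1$. By Lemma~\ref{Lm6}, we may work with a Poisson process $\eta$ of intensity $\mathbf 1\{t>r(x)\}$, whose points carry independent marks $U_i$ of law $\mu$. Put
$$
\Pi_N(s)\triangleq Z_\Lambda\big(\{(x_i,t_i+s^TU_i/\sqrt D)\}\big)-Z,\qquad s\in\R^q .
$$
This function is concave. With probability tending to one,
\begin{equation}\label{profile}
\Pi_N(s)=\frac N{C_f}\Big(J_N[\theta]-J_N\big[\theta+\eps_Nh^{d/2}s\big]\Big)\qquad\mbox{for all }|s|\le\sqrt D .
\end{equation}
Define
$$
G_N=\frac1{\sqrt D}\sum_i\lambda_iU_i,\qquad\nu_N=\frac1DE\sum_i\lambda_i^2,\qquad\kappa_N=\frac1D\int_\Lambda E\lambda(x,r(x))\,dx .
$$
We shall prove that, for each fixed $s$,
\begin{equation}\label{LAN}
\Pi_N(s)=s^TG_N-\tfrac12\kappa_N\,s^T\Sigma s+o_P(1).
\end{equation}
From now on, constants may depend on $s$ and $\mu$.

\step{2} Since $\sum\lambda_i=D$ and $\lambda\le C$, both $\nu_N$ and $\kappa_N$ are bounded. By the Mecke formula, $\int_{\{t>r\}}E\lambda(z)\,dz=D$. By Lemma~\ref{Lm2}(iv), at least half of this integral comes from depths below a fixed constant. The Cauchy--Schwarz inequality then gives $\nu_N\ge c$, and the monotonicity of $\lambda$ in $t$ gives $\kappa_N\ge c$.

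By (\ref{loc2}), $D^{-1}E|\sum\lambda_i^2-\sum\tilde\lambda_i^2|\le C\delta(L)^{1/2}$. For fixed $L$, the contributions of the blocks to $\sum\tilde\lambda_i^2$ are independent and bounded. Hence $D^{-1}\sum\lambda_i^2-\nu_N\to0$ in probability. The marks are independent of $\eta$, so Lyapunov's theorem, applied conditionally on $\eta$, yields
\begin{equation}\label{score}
G_N/\sqrt{\nu_N}\tod{\mathcal N}(0,\Sigma).
\end{equation}

\step{3} Put $W_i=s^TU_i$, let $W$ be an independent copy, and let $\varsigma^2=EW^2=s^T\Sigma s$. For $0\le\tau\le1$, let $\eta_\tau$ consist of the points $(x_i,t_i+\tau W_i/\sqrt D)$, and let $\lambda_i(\tau)$ be its multipliers. It is a Poisson process with intensity $P(\tau W/\sqrt D<t-r(x))$, which satisfies (\ref{adm}). This intensity differs from that of $\eta$ only in the strip $|t-r(x)|\le C/\sqrt D$, which we may assume to lie in $\{|t|\le R\}$. All the estimates below are uniform in $\tau$.

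Each depth moves by at most $C/\sqrt D$, so $|\tilde\Phi(z;\eta_\tau)-\tilde\Phi(z;\eta)|\le CL^d/\sqrt D$. Apply (\ref{ipp}) to these two functions, and (\ref{loc2}) to $\eta$ and to $\eta_\tau$. Letting $N\to\infty$ and then $L\to\infty$, we obtain
\begin{equation}\label{stab}
\frac1D\int_\Lambda\int_{-R}^\infty E\big(\lambda(x,t;\eta_\tau)-\lambda(x,t;\eta)\big)^2dt\,dx\to0 .
\end{equation}
The multipliers form a supergradient of the value with respect to the depths. Therefore $\Pi_N(s)=\int_0^1(M_\tau+A_\tau)\,d\tau$, where
$$
M_\tau=\frac1{\sqrt D}\sum_i\lambda_i(\tau)\big(W_i-E[W_i|\eta_\tau]\big),\qquad
A_\tau=\frac1{\sqrt D}\sum_i\lambda_i(\tau)E[W_i|\eta_\tau].
$$
Given the unmarked process $\eta_\tau$, the marks are independent, and outside the strip they have the law of $W$. The strip contains $O(\sqrt D)$ points on average. With (\ref{stab}) and the Mecke formula, this gives
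\begin{equation}\label{M2}
EM_\tau^2=\varsigma^2\nu_N+o(1).
\end{equation}
Note also that $M_0=s^TG_N$.

\step{4} We show that
\begin{equation}\label{A}
A_\tau+\tau\varsigma^2\kappa_N\to0\qquad\mbox{in }L_2 .
\end{equation}
The function $k(y)=E[W\mathbf 1\{\tau W/\sqrt D<y\}]$ is nonpositive, vanishes for $|y|>C/\sqrt D$, and has integral $-\tau\varsigma^2/\sqrt D$. Define $\tilde A_\tau$ as $A_\tau$, but with the block multipliers. By the Mecke formula,
$$
E\tilde A_\tau=\frac1{\sqrt D}\int_\Lambda\int E\tilde\lambda(x,t;\eta_\tau)\,k(t-r(x))\,dt\,dx .
$$
The same formula and the last bound of (\ref{loc2}) give $E|A_\tau-\tilde A_\tau|\le C\delta(L)$.

Fix $L$. On one block, the laws of $\eta_\tau$ and $\eta$ are within $O(D^{-1/2})$ in total variation. For $x\in Q$ we have $\tilde\lambda(x,t;\eta)=\tilde\lambda(x,t+y;\eta+yv_Q)$, and the laws of $\eta+yv_Q$ and $\eta$ are within $C|y|$. So, in the strip,
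\begin{equation}\label{cont}
E\tilde\lambda(x,t;\eta_\tau)=E\tilde\lambda(x,r(x);\eta)+O(D^{-1/2}).
\end{equation}
Using (\ref{loc2}) again, we get $|E\tilde A_\tau+\tau\varsigma^2\kappa_N|\le C\delta(L)+o(1)$. The number of points of the strip over one block has second moment $O(D^{-1/2})$. By independence of the blocks, $\Var\tilde A_\tau\to0$.

Letting $L\to\infty$ proves (\ref{A}) in $L_1$. Finally, $|A_\tau|$ is at most $C/\sqrt D$ times the number of points in the strip. It is therefore bounded in $L_4$, and (\ref{A}) follows.

\step{5} By the Mecke formula for the marked process,
$$
E[\Pi_N(s)M_0]=\frac1{\sqrt D}\int_{\{t>r\}}E\Big[\lambda(z;\eta)\,W\Big(Z_\Lambda\big(\eta_1\cup\{(x,t+W/\sqrt D)\}\big)-Z_\Lambda(\eta\cup\{z\})\Big)\Big]dz .
$$
Since $EW=0$, we may replace $Z_\Lambda(\eta\cup\{z\})$ by $Z_\Lambda(\eta_1\cup\{z\})$. The difference in parentheses then equals $\int_0^{W/\sqrt D}\lambda(x,t+y;\eta_1)\,dy$. By monotonicity, $\int|\lambda(x,t+y)-\lambda(x,t)|\,dt\le C|y|$. With (\ref{stab}), this gives
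$$
E[\Pi_N(s)M_0]=\frac{\varsigma^2}D\int_{\{t>r\}}E\big[\lambda(z;\eta)\lambda(z;\eta_1)\big]dz+o(1)=\varsigma^2\nu_N+o(1).
$$
Put $\bar M=\int_0^1M_\tau\,d\tau$. By (\ref{A}) and $EM_0=0$, we also have $E[\bar MM_0]=\varsigma^2\nu_N+o(1)$. By (\ref{M2}), both $E\bar M^2$ and $EM_0^2$ are at most $\varsigma^2\nu_N+o(1)$. Hence $E(\bar M-M_0)^2\to0$. Together with (\ref{A}), this proves (\ref{LAN}).

\step{6} For concave processes, a pointwise quadratic expansion with a tight linear term and a negative definite quadratic part is uniform on compact sets. It also determines the maximizers up to $o_P(1)$, see {\sc Hjort} \& {\sc Pollard}~\cite{HP}. Apply this along subsequences on which $\kappa_N$ converges. Any maximizer $\widehat s$ of $\Pi_N$ then satisfies
$$
\widehat s=\kappa_N^{-1}\Sigma^{-1}G_N+o_P(1),\qquad2\Pi_N(\widehat s)=\kappa_N^{-1}G_N^T\Sigma^{-1}G_N+o_P(1).
$$
By (\ref{profile}) and the convexity of $J_N[\cdot]$, we have $\widehat\theta_N=\theta+\eps_Nh^{d/2}\widehat s$ for such an $\widehat s$, with probability tending to one. Since $J_N[\theta]\to C_f$ in probability, (\ref{slope}) follows from (\ref{score}).

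\step{7} Suppose that $\|r\|_\infty\to0$. By (\ref{loc2}), $\kappa_N$ and $\nu_N$ differ from their block versions by amounts which tend to zero with $\delta(L)$. For fixed $L$, the block versions converge to the corresponding quantities for the box $[0,L]^d$ and $r=0$. This follows from the coupling of Subsection~\ref{ssTh2} and the translation used for (\ref{cont}). So these quantities form Cauchy sequences in $L$, and $\kappa_N$ and $\nu_N$ converge to their limits, which depend only on $d$ and $p$.\CQFD

\section{Appendix}

\begin{lemma}\label{Lm5}
Let the intensity of $\eta$ satisfy (\ref{adm}). Let $B\subset\Lambda$ be a box with sides at most $p+1$, let $M,\pi>0$, and let $v$ be a spline with $0\le v\le Mv_B$. There is a process $\eta'$, obtained by increasing some depths of $\eta$, with the following properties.

\noindent(i) Its law has a density $\mathcal L$ with respect to that of $\eta$. This density depends only on the points over $\{v>0\}$, and $E\mathcal L^2\le C_{M,\pi}$.

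\noindent(ii) With probability at least $1-\pi$, the configurations $\eta'\cup\zeta$ and $(\eta+v)\cup\zeta$ give the same value and the same maximizers. This holds simultaneously for all finite $\zeta\subset B\times[-M,\infty)$ and all boxes between $B$ and $\Lambda$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{Lm5}.} Given $M'>0$, add $v(x)$ to the depth of the points with $t\le M'$, and leave the others in place. The result $\eta'$ is a Poisson process with intensity
$$
\rho'(x,t)=\rho(x,t-v(x))\mathbf 1\{t-v(x)\le M'\}+\rho(x,t)\mathbf 1\{t>M'\}\le(R+1)\rho(x,t).
$$
Moreover $\rho'=\rho$ outside $\{v>0\}\times[-R,M'+M]$. So the Poisson likelihood ratio exists, and its second moment $\exp\int(\rho'/\rho-1)^2\rho$ is bounded in terms of $M$ and $M'$.

Let $\omega$ be $\eta+v$ without the images of the points over $\{v>0\}$ that are deeper than $M'$. On the event $C(H_B^*(\eta)+M)<M'$, we have $H_Q(\omega)\le H_Q(\eta)+M$ for all $Q$. Both $\eta'$ and $\eta+v$ consist of $\omega$ and of points deeper than $M'$ over the support of $v_B$. If $C$ is large enough, Lemma~\ref{Lm2}(ii) gives (ii) on this event. Its probability is at least $1-\pi$ for a suitable $M'=M'(M,\pi)$.\CQFD

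\begin{lemma}\label{Lm6}
Under assumptions A and B, the sample rescaled by (\ref{scale}) can be coupled with a Poisson process $\eta$ satisfying (\ref{adm}), with $R$ independent of $N$, so that the following holds with probability tending to one. For any fixed finite family of positive Lipschitz weights, the solutions of (\ref{LP}), with or without the sign constraints, are the functions $f_h-\eps_Ng(\cdot/h)$ with $g$ a maximizer for $\eta$.

For a uniform sample, $\rho=\mathbf 1\{t>r(x)\}$. In the partially linear model, the coupling includes independent marks of law $\mu$, and (\ref{profile}) holds. Without the sign constraints, the condition $h\to0$ is not needed.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{Lm6}.} Put $\ell_N=C_0(\log N)^{1/(1+a)}$, where $C_0$ is a large constant. By B2, $\eps_N\ell_N\to0$, so the layer $r(x)<t\le\ell_N$ corresponds to a subset of $S$ for large $N$. On this layer, let
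$$\rho(x,t)=Nh^d\eps_N\,\phi\big(hx,f_h(hx)-\eps_Nt\big).$$
Set $\rho=0$ for $t\le r(x)$ and $\rho=(t-r(x))^a$ for $t>\ell_N$. By A2, $\rho\asymp(t-r(x))^a$ for $t>r(x)$. This gives (\ref{adm}), with $R$ independent of $N$ and $C_0$. In the uniform case, $\rho=\mathbf 1\{t>r(x)\}$.

An observation falls in the layer with probability $p_N=O(D\log N/N)\to0$. The binomial law with parameters $(N,p_N)$ is within $p_N$ of the Poisson law with mean $Np_N$ in total variation~\cite{BHJ}. So the sample and $\eta$, with their marks if any, can be made equal on the layer with probability at least $1-p_N$.

Since $D\le N$ for large $N$, the tail bound on $H_Q$ gives $\max_QH_Q\le C(\log N)^{1/(1+a)}$ with probability tending to one. For $C_0$ large, Lemma~\ref{Lm1} shows that every maximizer for the points of the layer satisfies $|g|\le\ell_N/2$. The deeper points of either configuration therefore have no effect. The same holds simultaneously for all perturbations of the depths by a bounded amount, which covers (\ref{profile}).

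Finally, the coefficients of $\eps_Ng$ are $O(\eps_N\ell_N)=o(1)$ by (\ref{norms}). Since $h\to0$, on each cell of the grid $f_h$ is uniformly close to a constant not smaller than $\min f$. By (\ref{norms}) again, all its coefficients eventually exceed $\frac12\min f$. Thus all the solutions satisfy the sign constraints.\CQFD

\end{document}
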